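# The Worst Case of the Projection Method for the Minimum Eigenvalue of a Symmetric Positive Definite Toeplitz Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst case number of Yule-Walker solves in the projection method of Mackens and Voss is determined up to a constant factor, in exact arithmetic. Let $n$ be the dimension, $\varepsilon$ the relative accuracy, and $\Lambda=\ln(n/\varepsilon)\le n$. The method needs $O(\sqrt{n\Lambda}/\ln(2n/\Lambda))$ solves for every symmetric positive definite Toeplitz matrix. For large even $n$ and $\varepsilon\le10^{-6}$, their program attains this order on matrices of condition number less than 6. In particular, the worst case for $\varepsilon=10^{-6}$ has order $\sqrt{n/\ln n}$. Separating symmetric and skew-symmetric vectors in the monotone phase of the method improves the dependence on $\varepsilon$, but leaves this order unchanged.

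**Keywords.** Toeplitz matrix, eigenvalue problem, projection method, lower bound

## 1 Introduction

In this paper we determine how many steps the projection method of Mackens and Voss [8] may need to approximate the smallest eigenvalue $\lambda_1$ of a symmetric positive definite Toeplitz matrix $T$ of order $n$. This eigenvalue is the noise level in Pisarenko's method of harmonic retrieval [13]. A step consists essentially of one Yule-Walker solve. The method converges globally and at least cubically, and [8] ends with the remark that superfast solvers bring the complexity down to $O(n\log^2n)$. That is the cost of one step, and it leaves the number of steps open.

The method belongs to a line of work that begins with Cybenko and Van Loan [4], who applied bisection and Newton's method to the secular equation. Mackens and Voss replaced the tangent by a rational interpolant [9], and then by a projection that uses all previous solves [8]. Voss [18] and Melman [11] exploited the symmetry of the eigenvectors. Further iterations are due to Kostić and Voss [7] and, for the characteristic polynomial, to Mastronardi and Boley [10] and Melman [12]. These methods were assessed by convergence proofs, local orders and experiments. We know of no earlier worst case step count for the projection method, apart from the limit $n$ on the dimension of its subspaces.

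Some limits are known in other settings. Brent, Winograd and Wolfe [2] proved that three is the best local order for general root finders that use function values and first derivatives. Wang, Chen and Xia [19] found minimax rates for monotone concave functions with bounded slopes. Scott [16] constructed starting vectors that delay the Lanczos method. These results do not cover the present situation, where the matrix is Toeplitz, the starting vector is fixed, and the method chooses its own shifts.

Put
$$\Lambda:=\ln\frac n\varepsilon,\qquad \Phi(n,\Lambda):=\frac{\sqrt{n\Lambda}}{\ln(2n/\Lambda)},$$
and assume exact arithmetic and $\Lambda\le n$. We prove the following.

- The method reaches relative accuracy $\varepsilon$ in $O(\Phi(n,\Lambda))$ steps, whatever the condition number and the spectral gaps (Theorem 5).
- For large even $n$ and $\varepsilon\le10^{-6}$, the program of [8] needs $\Omega(\Phi(n,\Lambda))$ steps on some Toeplitz matrix of condition number less than 6 (Theorem 10).
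- With the same opening phase, both bounds also hold for the two dimensional projections of [9]. Thus keeping all previous vectors gains at most a constant factor in the worst case.
- If the vectors are split into their symmetric and skew-symmetric parts after the opening phase, then $O(\sqrt{n/\ln n}+\ln(1/\varepsilon))$ steps suffice (Theorem 6). For large even $n$, the first term is necessary already at $\varepsilon=10^{-6}$ (Theorem 10).

The square root comes from the Toeplitz structure. For general symmetric matrices, and an unfavourable second shift, the method can need a number of steps proportional to $n$ at fixed accuracy.

Section 2 describes the methods. Section 3 contains the inequalities that are specific to Toeplitz matrices, and Section 4 derives the upper bounds from them. Section 5 gives a criterion for the stagnation of Ritz values, and Section 6 constructs Toeplitz matrices that satisfy it. We end with remarks on the scope of the results.

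## 2 The projection method and its variants

In this section we recall the method of [8] and fix the notation. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. We assume $n\ge3$ and $0<\varepsilon<1$. We write $A-\lambda$ for $A-\lambda I$, $e^j$ for the unit vectors, and $J$ for the matrix that reverses the order of the components.

Let
$$T=\begin{pmatrix}t_0&t^T\\ t&G\end{pmatrix},$$
and let $\omega$ be the smallest eigenvalue of $G$, so that $\lambda_1\le\omega\le\lambda_2$. The methods commute with scaling, and we do not normalize $t_0$. For $\lambda<\omega$ define
$$f(\lambda):=\lambda-t_0+t^T(G-\lambda)^{-1}t,\qquad q(\lambda):=\begin{pmatrix}1\\-(G-\lambda)^{-1}t\end{pmatrix}.$$
If $R$ denotes the Rayleigh quotient of $T$, then
$$(T-\lambda)q(\lambda)=-f(\lambda)e^1,\qquad f'(\lambda)=\|q(\lambda)\|^2,\qquad R(q(\lambda))=\lambda-\frac{f(\lambda)}{f'(\lambda)}.\tag{1}$$

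The secular function $f$ has the form
$$F(\lambda)=\lambda-\text{const}+\int\frac{d\rho(x)}{x-\lambda},\tag{2}$$
with a finite positive measure $\rho$ on $[\omega,\infty)$. Every such function is increasing and convex to the left of $\omega$. If $F(\lambda_1)=0$ and $\lambda_1<\mu<\sigma\le\omega$, then
$$\frac{F(\mu)}{\mu-\lambda_1}\le F'(\mu)\le\frac{F(\mu)}{\mu-\lambda_1}\cdot\frac{\sigma-\lambda_1}{\sigma-\mu},\tag{3}$$
because the left-hand side equals $1+\int(x-\mu)^{-1}(x-\lambda_1)^{-1}d\rho$.

A *step* with shift $\mu$ is one call of Durbin's algorithm. It locates $\mu$ relative to $\lambda_1$ and $\omega$, and it returns $q(\mu)$ if $\mu<\omega$. Let $V$ be the span of the vectors returned so far. For a subspace $W$, let $\theta(W)$ be the minimum of $R$ on $W\setminus\{0\}$, that is, the smallest Ritz value.

The report [8] contains a *model algorithm* and a MATLAB *program*. Both start with the shift $0$ and the bounds $\lambda_\ell:=0$ and $\lambda_u:=R(q(0))$. The second shift is an arbitrary point of $(0,\lambda_u]$ in the model algorithm, and it is $\lambda_u/(4+0.02n)$ in the program. The *opening phase* continues as follows.

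(i) If $\mu\ge\omega$, set $\lambda_u:=\min\{\lambda_u,\mu\}$. The next shift is $(\lambda_\ell+\lambda_u)/2$.

(ii) If $\mu<\lambda_1$, set $\lambda_\ell:=\mu$. The next shift of the model algorithm is $\theta(V)$. The program sets $\lambda_u:=\min\{\lambda_u,\theta(V)\}$. Its next shift is $0.9\lambda_u+0.1\mu$ if $R(q(\mu))>1.1\lambda_u$, and $\lambda_u$ otherwise.

We have included the borderline case $\mu=\omega$ in (i), and omitted a safeguard against rounding errors.

The *monotone phase* begins with the first shift in $[\lambda_1,\omega)$. From then on, the successor of a shift $\mu$ is $\theta(V)$. More generally, we allow the successor to be $\theta(W)$, where $W$ is chosen in each step subject to one of the conditions
$$\text{(P)}\quad \operatorname{span}\{q(0),q(\mu)\}\subset W\subset V,$$
$$\text{(S)}\quad \operatorname{span}\{q(\mu),Jq(\mu)\}\subset W\subset V+JV .$$
We speak of methods of type (P) and of type (S). By (1), their shifts decrease and stay in $[\lambda_1,\omega)$.

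The largest space in (P) gives the projection method. By [8, Theorem 3], the smallest gives the rational Hermite interpolation of [9]. Type (S) incorporates the idea of [18] and [11] of treating the two symmetry classes separately. We combine it with the opening phases above, and we do not analyse the starting procedures of those papers.

A method has *reached accuracy* $\varepsilon$ when it has produced an upper bound for $\lambda_1$, either a shift or a Ritz value, that is at most $(1+\varepsilon)\lambda_1$.

## 3 Prediction errors of shifted Toeplitz matrices

Let $A$ be a real symmetric Toeplitz matrix of order $m$ with smallest eigenvalue $\alpha$. For $\lambda<\alpha$, the prediction error of $A-\lambda$ is
$$E_A(\lambda):=\min_{y_1=1}y^T(A-\lambda)y=\frac1{((A-\lambda)^{-1})_{11}} .$$
The minimizer is $a=E_A(\lambda)(A-\lambda)^{-1}e^1$, and $E_A'(\lambda)=-\|a\|^2$.

We identify a vector $y$ with the polynomial $y(z)=\sum_j y_{j+1}z^j$. We write $\langle\varphi\rangle$ for the mean of a function $\varphi$ on the unit circle, and $T_m(\varphi)$ for the Toeplitz matrix with quadratic form $\langle\varphi|y|^2\rangle$. We use three classical facts (see [6] for the first two and [5] for the third).

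- The polynomial $a$ has no zeros in $|z|\le1$, and $A-\lambda=T_m(E_A(\lambda)/|a|^2)$.
- If $\varphi$ lies between two positive constants, then the prediction error of $T_m(\varphi)$ decreases to $\exp\langle\ln\varphi\rangle$ as $m\to\infty$ (Szegő's theorem).
- We have $E_A(\lambda)(A-\lambda)^{-1}=L_1L_1^T-L_2L_2^T$ with real matrices $L_1,L_2$, where $L_1$ is lower triangular Toeplitz with first column $a$ (the Gohberg-Semencul formula).

Part (ii) of the next lemma is the source of the square root. It is related to Cybenko's bound on the inverse in terms of reflection coefficients [3], but it compares two shifts and does not involve the size of $A$.

**Lemma 1:** *Let $\lambda<\mu<\alpha$ and $0<s\le1$. Then*

*(i)* $\displaystyle\quad \frac1m\operatorname{tr}(A-\lambda)^{-1}\le\frac{|E_A'(\lambda)|}{E_A(\lambda)}\le\frac1{\alpha-\lambda},$

*(ii)* $\displaystyle\quad \ln\frac{E_A(\lambda)}{E_A(\mu)}\ge s\ln\frac{\alpha-\lambda}{\alpha-\mu}-2ms^2 .$

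**Proof:** The first inequality in (i) follows from $\operatorname{tr}L_1L_1^T\le m\|a\|^2$. The second holds because the middle term equals $((A-\lambda)^{-2})_{11}/((A-\lambda)^{-1})_{11}$.

For (ii), let $a$ be the minimizer at $\mu$, and put $w:=1+(\mu-\lambda)|a|^2/E_A(\mu)$ on the unit circle. Then $A-\lambda=T_m(wE_A(\mu)/|a|^2)$ and $\langle\ln|a|^2\rangle=0$. By Szegő's theorem,
$$\ln\frac{E_A(\lambda)}{E_A(\mu)}\ge\langle\ln w\rangle .$$
Moreover $\alpha-\mu\ge\min E_A(\mu)/|a|^2$, which gives $\max w\ge(\alpha-\lambda)/(\alpha-\mu)$.

By the Fejér-Riesz theorem, $w=|p|^2$ for a polynomial $p$ of degree less than $m$ without zeros in $|z|\le1$. Since $w\ge1$, the harmonic function $v:=\ln|p|^2$ is nonnegative in the disc, and $v(0)=\langle\ln w\rangle$.

Let $r:=(1-s)/(1+s)$ and $|\zeta|=1$. Harnack's inequality gives $v(r\zeta)\le v(0)/s$. As in Rivlin [15], we apply
$$|1-z|\le\frac2{1+r}|1-rz|=(1+s)|1-rz|\qquad(|z|\le1)$$
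to each linear factor of $p$. This yields $v(\zeta)\le v(0)/s+2ms$. Taking the maximum over $\zeta$ proves (ii). ∎

From now on $E:=E_G$. The next lemma uses the known splitting into an even and an odd secular function (cf. [11], [18]) and adds a bound for the derivative.

**Lemma 2:** *Let $\lambda_1<\omega$. There is a function $g$ of the form (2) with $g(\lambda_1)=0$ such that, to the left of $\omega$,*
$$f=2g+\frac{g^2}E,\qquad \frac{|E'|}{15n^2}\le g'\le2|E'| .\tag{4}$$
*For $\mu\in(\lambda_1,\omega)$, the number $\mu-g(\mu)/g'(\mu)$ is the Rayleigh quotient of a vector in $\operatorname{span}\{q(\mu),Jq(\mu)\}$.*

**Proof:** Let $a$ be the minimizer for $G-\lambda$, extended by a final zero to a vector in $\mathbb R^n$. Since $G$ is also the leading block of $T$, we have $(T-\lambda)a=Ee^1+\beta e^n$ for some $\beta=\beta(\lambda)$. Put $x_\pm:=a\pm Ja$ and $f_\pm:=-(E\pm\beta)$. Then
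$$(T-\lambda)x_\pm=-f_\pm(e^1\pm e^n),\qquad q=a-\frac\beta EJa,\qquad f=\frac{\beta^2-E^2}E .\tag{5}$$
The end components of $x_\pm$ are $1$ and $\pm1$. Eliminating the other components gives
$$f_\pm(\lambda)=\lambda-(t_0\pm t_{n-1})+\tfrac12v_\pm^T(G_1-\lambda)^{-1}v_\pm ,$$
where $G_1$ is the central block of $T$ of order $n-2$ and $v_\pm=(t_j\pm t_{n-1-j})_{j=1}^{n-2}$. Hence $f_\pm$ has the form (2), $f_\pm'=\|x_\pm\|^2/2$, and $R(x_\pm)=\lambda-f_\pm/f_\pm'$. For $\lambda\in(\lambda_1,\omega)$, equations (1) and (5) show that $x_\pm$ is a multiple of $q\pm Jq$.

Since $f=-f_+f_-/E$, one of the functions $f_\pm$ vanishes at $\lambda_1$. Call it $g$. The other is $-2E-g$, which proves the identity in (4). The upper bound for $g'$ follows from $\|x_\pm\|\le2\|a\|$.

For the lower bound, note that $x_\pm(z)=a(z)\pm z\cdot z^{n-2}a(1/z)$. As $a$ has no zeros in the closed disc, the maximum principle gives $|z^{n-2}a(1/z)|\le|a(z)|$ there. Therefore $|x_\pm(z)|\ge(1-|z|)|a(z)|$. Taking quadratic means on $|z|=1-1/n$, we obtain $\|x_\pm\|\ge\|a\|/(\mathrm en)$. Finally, $2\mathrm e^2<15$. ∎

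## 4 Upper bounds for the number of steps

We first dispose of the opening phase. We have $E_T=-f$ to the left of $\lambda_1$, so Lemma 1(i) gives $R(q(0))\le n\lambda_1$. Hence all shifts satisfy
$$\mu\le\frac{|f(0)|}{f'(0)}\le n\lambda_1 .\tag{6}$$
A shift $\theta(V)$ or $\lambda_u$ either ends the opening phase or is followed by a midpoint. A midpoint, or a shift $0.9\lambda_u+0.1\lambda_\ell$, either ends the phase or multiplies $\lambda_u-\lambda_\ell$ by at most $0.9$. Thus after $O(\Lambda)$ steps either accuracy $\varepsilon$ is reached or the monotone phase has begun. In the rest of this section we may assume $\lambda_1<\omega$.

For the monotone phase we need two elementary lemmas. The first is Radzik's argument for Newton's method [14].

**Lemma 3:** *Let $F$ be convex and differentiable with $F'>0$. Suppose that $\nu_{k+1}\le\nu_k-F(\nu_k)/F'(\nu_k)$ for $0\le k<K$, and that all $F(\nu_k)$ are positive. If $1\le\Lambda\le n$ and*
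$$\ln\frac{F(\nu_0)}{F(\nu_K)}\le C\Lambda,\qquad\ln\frac{F'(\nu_0)}{F'(\nu_K)}\le C\sqrt{n\Lambda},$$
*then $K=O(\Phi(n,\Lambda))$.*

**Proof:** Write $F_k=F(\nu_k)$ and $F_k'=F'(\nu_k)$. Convexity gives $F_k-F_{k+1}\ge F'_{k+1}F_k/F'_k$, and so
$$\frac{F'_{k+1}}{F'_k}\le1-\frac{F_{k+1}}{F_k}\le\ln\frac{F_k}{F_{k+1}} .$$
By the inequality of arithmetic and geometric means, $F_K'/F_0'\le(C\Lambda/K)^K$. Hence $K\ln(K/(C\Lambda))\le C\sqrt{n\Lambda}$. Either $K\le C\Lambda(2n/\Lambda)^{1/4}$, or the logarithm is at least $\frac14\ln(2n/\Lambda)$. The assertion follows in both cases. ∎

**Lemma 4:** *Let $D\ge1$ and $n':=n+D$. Let $L_0,\dots,L_K>0$ and $Y_0,\dots,Y_K$ satisfy*
$$Y_k\ge sL_k-2ns^2\quad(0<s\le1),\qquad L_{k+1}\le L_k-Y_k+D\quad(k<K).\tag{7}$$
*Then there is an index $j=O(\sqrt{n'/D})$ such that either $j=K$, or $Y_j\le2D$ and $L_j\le4\sqrt{n'D}$.*

**Proof:** Let $j$ be the first index with $Y_j\le2D$, and let $j=K$ if there is none. If $Y_j\le2D$, the choice $s=\sqrt{D/n'}$ gives the bound for $L_j$.

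For $k<j$ we have $L_{k+1}\le L_k-\max\{D,Y_k/2\}$. The choice $s=1$ gives $L_1\le2n'$. For $1\le k<j$ we may therefore take $s=L_k/(4n')$. This yields $Y_k\ge L_k^2/(8n')$, and hence
$$\frac1{L_{k+1}}\ge\frac1{L_k}+\frac1{16n'} .$$
Let $i:=\lceil4\sqrt{n'/D}\rceil$. If $j>2i$, then $L_{i+1}\le16n'/i\le iD$, and so $L_{2i+1}\le0$. This is impossible, and therefore $j\le2i$. ∎

**Theorem 5:** *Let $\Lambda=\ln(n/\varepsilon)\le n$. For every symmetric positive definite Toeplitz matrix of order $n$, every method of type (P), with either opening phase, reaches accuracy $\varepsilon$ in $O(\Phi(n,\Lambda))$ steps.*

**Proof:** Let $\nu_0,\dots,\nu_K$ be the first shifts of the monotone phase, all larger than $(1+\varepsilon)\lambda_1$. Put
$$L_k:=\ln\frac\omega{\omega-\nu_k},\qquad Z_k:=\ln\frac{f(\nu_k)}{|f(0)|},\qquad Y_k:=Z_k+\ln\frac{60n^4}{\varepsilon^2}.$$
By convexity and (3),
$$f(\nu_k)\ge\varepsilon|f(0)|,\qquad g(\nu_k)\ge\varepsilon|g(0)|,\qquad\frac{|f(0)|}{\lambda_1}\le f'(\nu_k)\le\frac{\mathrm e^{L_k}f(\nu_k)}{\varepsilon\lambda_1}.\tag{8}$$

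We verify the first inequality in (7). If $\omega>2n\lambda_1$, then $L_k\le\ln2\le Y_k$ by (6) and (8), and it holds trivially. Otherwise convexity, (4) and Lemma 1(i) give
$$|g(0)|\ge\lambda_1g'(0)\ge\frac{\lambda_1E(0)}{15n^3\omega}\ge\frac{E(0)}{30n^4}.$$
The identity in (4) shows that $|f(0)|\le2|g(0)|$ and $f(\nu_k)\ge g(\nu_k)^2/E(\nu_k)$. Consequently
$$\frac{f(\nu_k)}{|f(0)|}\ge\frac{\varepsilon^2|g(0)|}{2E(\nu_k)}\ge\frac{\varepsilon^2}{60n^4}\cdot\frac{E(0)}{E(\nu_k)} .$$
Thus $Y_k\ge\ln(E(0)/E(\nu_k))$, and Lemma 1(ii) applies.

For the second inequality in (7), let $\nu=\nu_k$ and $\theta=\theta(\operatorname{span}\{q(0),q(\nu)\})$, so that $\nu_{k+1}\le\theta$. Write
$$f(\lambda)=f(0)+f'(0)\lambda+\lambda^2H(\lambda),\qquad H(\lambda)=\int\frac{d\rho(x)}{x^2(x-\lambda)} .$$
By [8, Theorem 3], $\theta$ is the root in $(0,\nu)$ of the function obtained by replacing $H$ with its Hermite interpolant
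$$H(\nu)\frac{p-\nu}{p-\lambda},\qquad p:=\nu+\frac{H(\nu)}{H'(\nu)}\ge\omega .$$
By (6) we have $\theta\ge\nu/n$ and $\nu^2H(\nu)\ge f(\nu)$. Hence
$$|f(0)|\ge\theta^2H(\nu)\frac{\omega-\nu}{\omega-\theta}\ge\frac{f(\nu)}{n^2}\cdot\frac{\omega-\nu}{\omega-\nu_{k+1}} .$$
This says that $L_{k+1}\le L_k-Z_k+2\ln n$. So (7) holds with $D=\ln(60n^6/\varepsilon^2)$, and $\Lambda\le D\le C\Lambda$.

Lemma 4 provides an index $j=O(\sqrt{n/\Lambda})$ such that either $j=K$, or $Z_j\le C\Lambda$ and $L_j\le C\sqrt{n\Lambda}$. In the second case, (1) and (8) allow us to apply Lemma 3 to $f$ and $\nu_j,\dots,\nu_K$, and we obtain $K-j=O(\Phi(n,\Lambda))$. Since $\ln n\le\Lambda\le n$, both $\Lambda$ and $\sqrt{n/\Lambda}$ are $O(\Phi(n,\Lambda))$. ∎

**Theorem 6:** *For every symmetric positive definite Toeplitz matrix of order $n$, every method of type (S), with either opening phase, reaches accuracy $\varepsilon$ in $O(\sqrt{n/\ln n}+\ln(1/\varepsilon))$ steps. Of these, $O(\sqrt{n/\ln n}+\ln\Lambda)$ belong to the monotone phase.*

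**Proof:** For the shifts $\nu_0,\nu_1,\dots$ of the monotone phase we now put
$$L_k:=\ln\frac{\omega-\lambda_1}{\omega-\nu_k},\qquad Y_k:=\ln\frac{E(\lambda_1)}{E(\nu_k)} .$$
Lemma 1(ii) is the first inequality in (7). Integrating the bounds in (4), and using Lemma 1(i), we find
$$\frac{E(\lambda_1)-E(\nu_k)}{15n^2}\le g(\nu_k)\le2E(\lambda_1),\qquad g'(\nu_k)\le\frac{2E(\nu_k)}{\omega-\nu_k}.\tag{9}$$
By Lemma 2, $\nu_{k+1}\le\nu_k-g(\nu_k)/g'(\nu_k)$. Therefore
$$\frac{\omega-\nu_{k+1}}{\omega-\nu_k}\ge1+\frac{\mathrm e^{Y_k}-1}{30n^2}\ge\frac{\mathrm e^{Y_k}}{30n^2},$$
and (7) holds with $D=\ln(30n^2)$.

Suppose that $L_0,\dots,L_K\ge1/2$. The choice $s=1/(8n)$ gives $Y_K\ge1/(32n)$, so $g(\nu_K)\ge cE(\lambda_1)/n^3$. Moreover $g'(\nu_K)\ge g(\nu_K)/(\omega-\lambda_1)$ by (3). For $j\le K$, (9) now yields
$$\frac{g(\nu_j)}{g(\nu_K)}\le Cn^3,\qquad\frac{g'(\nu_j)}{g'(\nu_K)}\le Cn^3\mathrm e^{L_j}.$$
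Lemma 4, followed by Lemma 3 with $\ln n$ in place of $\Lambda$, shows that $K=O(\sqrt{n/\ln n})$.

Once $L_k<1/2$, the number $z_k:=(\nu_k-\lambda_1)/(\omega-\lambda_1)$ is less than $1/2$. Inequality (3) for $g$ gives $z_{k+1}\le z_k^2$. The next $i$ steps therefore multiply the error by at most $2^{1-2^i}$. By (6), $O(1+\ln\Lambda)$ further steps suffice. ∎

## 5 Stagnation of the Ritz values

In this section $T$ is any real symmetric matrix, with $f$, $q$ and $\omega$ defined as before. Suppose that the poles of $f$ carry some weight at many scales just above a point $\sigma$. We show that the method then has to work through these scales a few at a time, even if it keeps all previous vectors.

**Lemma 7:** *There is an absolute constant $Q_0$ with the following property. Let $\lambda_1<\sigma\le\omega$ and $F(d):=f(\sigma-d)$. Let $U$ be a subspace with $\theta(U)\ge\sigma+\eta$, where $\eta>0$. Suppose that $Q\ge Q_0$, that $0<\delta<\Delta\le\min\{(\sigma-\lambda_1)/2,\ \eta/8\}$, and that*
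$$F(\delta)\le Q\eta,\qquad|F'(d)|\ge\frac{F(d)}{Qd}\quad(\delta\le d\le\Delta).\tag{10}$$
*Let $\nu_1=\sigma-\delta$ and*
$$\theta\big(U+\operatorname{span}\{q(\nu_1),\dots,q(\nu_k)\}\big)\le\nu_{k+1}<\sigma\qquad(k\ge1).$$
*Then $\nu_k\ge\sigma-\Delta$ for all*
$$k\le\frac1{\ln Q}\left(\frac1{10}\ln\frac\Delta\delta-\ln\frac{F(\delta)}{F(\Delta)}\right).\tag{11}$$

**Proof:** Let $\rho$ now denote the spectral measure of $G-\sigma$ with respect to $t$. It is supported in $[0,\infty)$, and
$$F(d)=\sigma-t_0-d+\int\frac{d\rho(x)}{x+d} .$$
On $(0,\Delta]$ the function $F$ is positive and decreasing, and (3) gives $|F'(d)|\le2F(d)/d$. Hence
$$\rho([0,d])\le8dF(d),\qquad1+\int_{x>d}\frac{d\rho}{x^2}\le\frac{8F(d)}d\qquad(0<d\le\Delta).\tag{12}$$

*Good blocks.* Consider the intervals $[z,Q^{10}z]\subset[\delta,\Delta]$ with $z=\delta Q^{10i}$, $i=0,1,\dots$. Call such a block good if $F(z)\le QF(Q^{10}z)$. At most $\ln(F(\delta)/F(\Delta))/\ln Q$ blocks are not good. So if there are $K$ good blocks, the right-hand side of (11) is at most $K+1$.

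In a good block put $d=Q^3z$ and $X=Q^5z$. By (10) and (12),
$$\frac{F(d)}Q\le d|F'(d)|\le\frac{\rho([0,X])}d+d\left(1+\int_{x>X}\frac{d\rho}{x^2}\right)\le\frac{\rho([z,X])}d+\frac{16F(d)}{Q^2}.$$
For $Q\ge32$ it follows that
$$\rho([z,X])\ge\frac{XF(X)}{2Q^3}.\tag{13}$$

Let $z_1<\dots<z_K$ be the left ends of the good blocks. Put $X_i=Q^5z_i$, $D_i=Q^{10}z_i$ and $d_i=\sigma-\nu_i$. We shall prove for $k\le K$ that
$$d_i\le z_i\ \text{ for all }i\le k\quad\Longrightarrow\quad d_{k+1}\le D_k.\tag{14}$$
Since $d_1\le z_1$, $D_k\le z_{k+1}$ and $D_k\le\Delta$, the lemma follows by induction.

*The quadratic form.* Fix $k$, and write $X=X_k$, $D=D_k$ and $M=T-(\sigma-D)$. For $y=\sum_{j\le k}c_jq(\nu_j)$ define
$$r(x):=\sum_{j\le k}c_j\frac{d_j-D}{x+d_j},\qquad S:=\int\frac{r(x)^2}{x+D}\,d\rho(x).$$
Then $r(-D)=\sum c_j$ and $\sum c_j/(x+d_j)=(r(-D)-r(x))/(x+D)$. Block multiplication gives
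$$My=\begin{pmatrix}\displaystyle\int\frac{r\,d\rho}{x+D}-F(D)r(-D)\\[2mm] r(G-\sigma)\,t\end{pmatrix},\qquad y^TMy=S-F(D)r(-D)^2.\tag{15}$$
The second identity is a version of the usual error representation for rational interpolants of Markov functions (cf. [1]).

*Interpolation.* For $i\le k$, let $x_i$ minimize $|r|$ on $[z_i,X_i]$. Then $r(x_i)^2\rho([z_i,X_i])\le2DS$. By (13),
$$x_i^2r(x_i)^2\le\frac{4Q^3X_iDS}{F(X)} .$$
The $X_i$ grow at least geometrically with ratio $Q^{10}$, and $X=Q^{-5}D$. Hence
$$\sum_{i\le k}x_i|r(x_i)|\le\frac{4D}Q\sqrt{\frac S{F(X)}} .$$
The function $r(x)\prod_j(x+d_j)$ is a polynomial of degree less than $k$. Lagrange's formula therefore gives
$$r(x)=\sum_ir(x_i)\,\frac{x_i+d_i}{x+d_i}\prod_{j\ne i}\frac{x_i+d_j}{x_i-x_j}\prod_{j\ne i}\frac{x-x_j}{x+d_j}.$$
We have $0<d_j\le x_j$, and consecutive members of $x_1,\dots,x_k,D$ have ratio at least $Q$. So the first product is at most $\Pi^2$ in modulus, where
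$$\Pi:=\prod_{l\ge1}\frac{1+Q^{-l}}{1-Q^{-l}}\le C.$$
The second product is at most $1$ in modulus for $x\ge X$, and at most $\Pi$ for $x=-D$. In both cases $|(x_i+d_i)/(x+d_i)|\le4x_i/|x|$. Thus
$$|r(x)|\le\frac{CD}{Q|x|}\sqrt{\frac S{F(X)}}\qquad\text{for }x\ge X\text{ and for }x=-D.\tag{16}$$

*Conclusion.* By (16), $F(D)r(-D)^2\le CS/Q^2$. If $Q_0$ is large, (15) gives $y^TMy\ge S/2$.

Next we estimate the first component of $My$. By (16), $F(D)|r(-D)|\le CQ^{-1}\sqrt{F(X)S}$. The Cauchy-Schwarz inequality and (12) give
$$\int_{[0,X]}\frac{|r|\,d\rho}{x+D}\le\sqrt{\frac{S\rho([0,X])}D}\le\frac CQ\sqrt{F(X)S}.$$
The integral over $x>X$ satisfies the same bound, by (16) and
$$\int_{x>X}\frac{d\rho}{x(x+D)}\le2\int\frac{d\rho}{(x+X)(x+D)}\le2\,\frac{F(X)-F(D)}{D-X}\le\frac{4F(X)}D .$$
The remaining components of $My$ have squared norm $\int r^2d\rho$. Splitting this integral at $D$, and using (12) and (16), bounds it by $(2+CQ^{-2})DS$. Since $F(X)\le Q\eta$ and $D\le\eta/8$, we obtain for large $Q_0$
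$$\|My\|^2\le\left(\frac{C\eta}Q+3D\right)S\le\frac{\eta S}2 .$$
For every $u\in U$ it follows that
$$(u+y)^TM(u+y)\ge\eta\|u\|^2-2\|u\|\sqrt{\eta S/2}+S/2\ge0 .$$
Hence $\nu_{k+1}\ge\sigma-D$, which is (14). ∎

Without the Toeplitz structure, each scale can be supplied by a single eigenvalue. For large $n$ let $t_0=10.5$ and
$$G=\operatorname{diag}(10+n^{-1},\dots,10+n^{-(n-2)},11),\qquad t_i^2=n^{-i-1}\ \ (1\le i\le n-2),\qquad t_{n-1}=1.$$
The condition number of $T$ is less than 2, and $R(q(0))\ge10.2$. With $\sigma=10$ we have $0.3\le F\le1.5$ on $(0,0.1]$, so that $\lambda_1<9.9$. For $n^{-(n-2)}\le d\le0.01$, a term with $d/n\le n^{-i}\le d$ gives $|F'(d)|\ge1/(4n^2d)$.

Lemma 7 thus applies with $U=\operatorname{span}\{q(0)\}$, $\eta=0.2$, $\delta=n^{-(n-2)}$, $\Delta=0.01$ and $Q=6n^2$. With the second shift $\sigma-\delta$, the model algorithm needs at least $(1/20-o(1))n$ steps to reach accuracy $10^{-6}$. By Theorem 5, Toeplitz matrices cannot behave in this way.

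## 6 Toeplitz matrices that attain the bounds

Let $n=2m$ and $0<\varepsilon\le10^{-6}$. Put
$$h:=\sqrt{\Lambda/n},\qquad\gamma:=2\varepsilon,\qquad\delta:=\mathrm e^{-mh/10}=\mathrm e^{-\sqrt{n\Lambda}/20}.$$
In the construction and in Lemmas 8 and 9 we assume $h\le h_0$, where $h_0$ is a sufficiently small absolute constant. This forces $n$ to be large and $\delta<\varepsilon$. Let $P:=T_m(\varphi)$, where
$$\varphi(\mathrm e^{\mathrm i\tau}):=\begin{cases}0,&|\tau|\le\pi h,\\ \gamma,&\pi h<|\tau|\le\pi/2,\\ 1,&\pi/2<|\tau|\le\pi.\end{cases}$$
Let $\psi(d)$ be the prediction error of $P+d$, which increases with $d$, and put $b:=\psi(\gamma)$. For $\sigma\in[1/4,1]$ define
$$T:=\sigma I+P\otimes I_2+b\big(e^1(e^n)^T+e^n(e^1)^T\big).\tag{17}$$
This is a symmetric Toeplitz matrix. It consists of two copies of $\sigma+P$, on the odd and on the even positions, coupled only by the corner entry $t_{n-1}=b$.

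For $y\in\mathbb R^m$, let $\hat y\in\mathbb R^n$ carry $y$ on the odd positions and zeros elsewhere. Let $a_d:=\psi(d)(P+d)^{-1}e^1$. In the notation of (5), at $\lambda=\sigma-d$ we have $a=\hat a_d$, $E=\psi(d)$ and $\beta=b$. Therefore
$$f(\sigma-d)=\frac{b^2}{\psi(d)}-\psi(d),\qquad\omega=\sigma+\lambda_{\min}(P)\ge\sigma,\qquad\lambda_1=\sigma-\gamma.\tag{18}$$
The spectrum of $T$ lies in $[\sigma-\gamma,\ \sigma+1+b]$.

The narrow gap in the support of $\varphi$ produces many exponentially small eigenvalues of $P$. This phenomenon is well known from Slepian's work [17]. We include a short proof of the version that we need.

**Lemma 8:** *We have*

*(i)* $\ \psi'(d)\ge h\psi(d)/(20d)$ *for $d\ge\delta$,*

*(ii)* $\ \psi(\delta)\ge\gamma^{1/2}\mathrm e^{-\Lambda/20}$,

*(iii)* $\ b\le C\gamma^{1/3}$.

**Proof:** (i) Let $K_k(\tau):=k^{-1}\sum_{j=0}^{k-1}\mathrm e^{\mathrm ij\tau}$. Put
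$$l=\lfloor m/2\rfloor,\quad N=\lfloor lh/4\rfloor,\quad k=\lceil4/h\rceil,\quad r=\lfloor l/k\rfloor,\quad\tau_j=2\pi j/l,$$
and consider the polynomials
$$y(\mathrm e^{\mathrm i\tau})=\sum_{j=1}^Nc_jK_l(\tau-\tau_j)K_k(\tau-\tau_j)^r,\qquad c_j\in\mathbb C .$$
They have degree less than $m$ and take the value $c_j$ at $\tau_j$. So they form a space of dimension $N$, and $\max|c_j|^2\le m\|y\|^2$.

Since $0<\tau_j\le\pi h/2$, we have $|K_k(\tau-\tau_j)|\le2/(kh)\le1/2$ wherever $\varphi\ne0$. Hence $\langle\varphi|y|^2\rangle\le m^34^{-r}\|y\|^2$. Now $r\ge lh/5-1$ and $mh\ge\sqrt n/2$. For large $n$ it follows that $m^34^{-r}\le\delta$ and $N\ge mh/10$.

By the minimax principle, $P$ has at least $mh/10$ eigenvalues in $[0,\delta]$. Each contributes at least $1/(2d)$ to $\operatorname{tr}(P+d)^{-1}$, and Lemma 1(i) gives the assertion.

(ii) By Szegő's theorem, $\psi(\delta)\ge\exp\langle\ln(\varphi+\delta)\rangle\ge\delta^h\gamma^{1/2}$, and $\delta^h=\mathrm e^{-\Lambda/20}$.

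(iii) There is a continuous even function of mean zero that is less than $2$ everywhere and less than $-1$ for $\pi/2\le|\tau|\le\pi$. A suitable Fejér mean has the same properties. It equals $2\operatorname{Re}v(\mathrm e^{\mathrm i\tau})$ for a real polynomial $v$ with $v(0)=0$. Hence some fixed Taylor polynomial $p$ of $\exp v$ satisfies $p(0)=1$, $|p|^2\le\mathrm e^2$ on the circle, and $|p|^2\le\mathrm e^{-1}$ for $\pi/2\le|\tau|\le\pi$.

Let $j=\lceil\frac13\ln(1/\gamma)\rceil$. Since $j\le\Lambda=h^2n$, the degree of $p^j$ is less than $m$. Thus
$$b\le\langle(\varphi+\gamma)|p|^{2j}\rangle\le\mathrm e^{-j}+2\gamma\mathrm e^{2j}\le C\gamma^{1/3}.\qquad∎$$

It remains to choose $\sigma$ so that the program's own rules lead it to the shift $\sigma-\delta$.

**Lemma 9:** *We have $b<0.003$, and there is a $\sigma\in[1/4,1]$ with the following properties.*

*(i) The first three shifts of the program for the matrix (17) are $0$, a number $\mu\in(0,\lambda_1)$, and $\sigma-\delta$.*

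*(ii) On $U_0:=\operatorname{span}\{a_\sigma,a_{\sigma-\mu}\}$ we have $y^TPy\ge0.018\|y\|^2$.*

**Proof:** It suffices to show that every sequence of pairs $(n,\varepsilon)$ with $h\to0$ has a subsequence along which the assertions eventually hold. We may assume that $\gamma\to\gamma_*\in[0,\,2\cdot10^{-6}]$. For fixed $d>0$ we have
$$\psi(d)\to\sqrt{(d+\gamma_*)(d+1)}.$$
Indeed, $\psi(d)\ge\exp\langle\ln(\varphi+d)\rangle$, and this mean tends to the stated limit. For the opposite inequality, bound $\psi(d)$ by the prediction error of a section of fixed order, pass to the limit in that section, and apply Szegő's theorem to the limiting symbol.

Since $\psi$ is positive and increasing, it follows that $b\to\sqrt{2\gamma_*(1+\gamma_*)}<0.003$. So the spectrum of $T$ eventually lies in $[0.2,2.1]$. The second shift $\mu=R(q(0))/(4+0.02n)$ is then $O(1/n)$, and in particular $\mu<\lambda_1$.

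The functions $1/\psi(d)$ are analytic and bounded by $1/\operatorname{Re}d$ in the right half plane. By Vitali's theorem they converge locally uniformly there. By (18),
$$-\frac1{f(\sigma-d)}\to\frac{\sqrt{(d+\gamma_*)(d+1)}}{(d-\gamma_*)(d+1+2\gamma_*)}\tag{19}$$
locally uniformly for $\operatorname{Re}d>0.1$.

The numbers $\sigma^j(T^{-j-1})_{11}/(T^{-1})_{11}$ are the Taylor coefficients of $\zeta\mapsto f(0)/f(\sigma\zeta)$. They therefore converge, uniformly in $\sigma$, to limits $M_j$. Put $\kappa(x):=\sigma/(\sigma+x)$ and
$$p_j:=\kappa(-\gamma_*)^j+\kappa(1+2\gamma_*)^j-\tfrac12\kappa(\gamma_*)^j-\tfrac12\kappa(1)^j .$$
Then (19) gives $\sum M_j\zeta^j=\exp\sum p_j\zeta^j/j$, so that
$$M_0=1,\quad M_1=p_1,\quad M_2=\tfrac12(p_1^2+p_2),\quad M_3=\tfrac16(p_1^3+3p_1p_2+2p_3).$$
For $1\le j\le3$, the number $p_j$ lies in $(0,1)$ and differs by at most $7j\gamma_*$ from its value at $\gamma_*=0$. The same bound on the difference follows for $M_j$.

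Let $U=\operatorname{span}\{q(0),q(\mu)\}$. It has the basis $T^{-1}e^1$, $\sigma T^{-1}(T-\mu)^{-1}e^1$, and the second vector is $\sigma T^{-2}e^1+O(1/n)$. In this basis, the form $0.9T-(\sigma-\delta-0.1\mu)$, divided by $(T^{-1})_{11}$, has a matrix that tends to $(0.9M_{i+j}-M_{i+j+1})_{i,j=0,1}$. For $\gamma_*=0$ this limit is
$$\begin{pmatrix}0.3&0.1\\0.1&0.036\end{pmatrix}\ \text{ at }\sigma=\tfrac14,\qquad\begin{pmatrix}0.15&0.08125\\0.08125&0.0421875\end{pmatrix}\ \text{ at }\sigma=1 .$$
The first determinant is $8\cdot10^{-4}$, and the second is less than $-2.7\cdot10^{-4}$. For the other values of $\gamma_*$, the entries change by less than $10^{-4}$ and the determinants by less than $6\cdot10^{-5}$. So the form is eventually positive definite at $\sigma=1/4$ and indefinite at $\sigma=1$.

Both $\mu$ and $\theta(U)$ depend continuously on $\sigma$. Hence there is a $\sigma$ with
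$$0.9\,\theta(U)+0.1\mu=\sigma-\delta .$$
Pass to a subsequence along which these $\sigma$ converge. Then $\theta(U)/\sigma\to1/0.9$, whereas $R(q(\mu))/\sigma\to1/M_1>1/0.76>1.1/0.9$. After the second step the program has $\lambda_u=\theta(U)$. Its test in rule (ii) of Section 2 therefore succeeds, and the third shift is $\sigma-\delta$. This proves (i).

For (ii) we repeat the computation with $\sigma+P$ in place of $T$. The limiting generating function is now
$$\big((1-\kappa(\gamma_*)\zeta)(1-\kappa(1)\zeta)\big)^{-1/2}.$$
Its coefficients $\tilde M_j$ are the moments of the arcsine distribution on $[\kappa(1),\kappa(\gamma_*)]$. Since $\kappa(1)\le1/2$ and $\kappa(\gamma_*)\le1$, both nodes of the two-point Gauss-Chebyshev rule for this distribution are at most $\frac34+\frac{\sqrt2}8<0.93$. The rule is exact for cubics, so $(0.93\tilde M_{i+j}-\tilde M_{i+j+1})_{i,j=0,1}$ is positive definite.

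Thus $0.93(\sigma+P)-\sigma$ is eventually positive definite on $U_0$. Since $\sigma(1/0.93-1)>0.018$, this proves (ii). ∎

**Theorem 10:** *There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$ be even, let $0<\varepsilon\le10^{-6}$, and let $\Lambda=\ln(n/\varepsilon)\le n$. Then there is a symmetric positive definite Toeplitz matrix of order $n$, with condition number less than $6$ and with $\omega-\lambda_1\ge2\varepsilon\lambda_1$, that has these properties.*

*(i) Every method of type (P) with the opening phase of the program needs at least $c\,\Phi(n,\Lambda)$ steps to reach accuracy $\varepsilon$.*

*(ii) If $\varepsilon=10^{-6}$, every method of type (S) with that opening phase needs at least $c\sqrt{n/\ln n}$ steps to reach accuracy $\varepsilon$.*

*Both statements also hold for the opening phase of the model algorithm, with a suitable admissible second shift.*

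**Proof:** Assume first that $h\le h_0$. Take the matrix (17) with $\sigma$ from Lemma 9. Its condition number is at most $(\sigma+1+b)/(\sigma-\gamma)<6$, and (18) gives $\omega-\lambda_1\ge2\varepsilon>2\varepsilon\lambda_1$. The monotone phase begins with the third shift $\nu_1=\sigma-\delta$.

We apply Lemma 7 with $\eta=0.01$ and $\Delta=\varepsilon=(\sigma-\lambda_1)/2$. Since $\sigma-\Delta=\lambda_1+\varepsilon>(1+\varepsilon)\lambda_1$, a Ritz value $\nu_k\ge\sigma-\Delta$ does not have the required accuracy.

(i) Let $U=\operatorname{span}\{q(0),q(\mu)\}$. By (5), every vector of $U$ has the form $\hat y+J\hat y'$ with $y,y'\in U_0$. The corner term in (17) has norm $b$. Hence Lemma 9 gives $\theta(U)\ge\sigma+0.018-b\ge\sigma+\eta$.

For $F(d)=f(\sigma-d)$ and $\delta\le d\le\Delta$, equation (18) and Lemma 8(i) give
$$|F'(d)|=\left(\frac{b^2}{\psi(d)}+\psi(d)\right)\frac{\psi'(d)}{\psi(d)}\ge\frac{hF(d)}{20d}.$$
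By Lemma 8(ii) and (iii),
$$F(\delta)\le\frac{b^2}{\psi(\delta)}\le C\varepsilon^{1/6}\mathrm e^{\Lambda/20}=Cn^{1/6}\mathrm e^{-7\Lambda/60}\le\frac Ch .$$
Thus (10) holds with $Q=C_1/h\ge Q_0$, for an absolute constant $C_1$.

Since $F(\gamma)=0$ and $|F'|\ge1$, we have $F(\Delta)\ge\varepsilon$, and so $\ln(F(\delta)/F(\Delta))\le C\Lambda$. The right-hand side of (11) is therefore at least
$$\frac{\sqrt{n\Lambda}/200-C\Lambda}{\ln(C_1\sqrt{n/\Lambda})}.$$
As $\Lambda=h\sqrt{n\Lambda}$, this is at least $c\,\Phi(n,\Lambda)$ if $h_0$ is small enough.

(ii) The space $V+JV$ is the sum of its symmetric and skew-symmetric parts, and these are both orthogonal and $T$-orthogonal. Symmetric vectors have Rayleigh quotient at least $\sigma$. The Rayleigh quotient of $\hat y-J\hat y$ equals that of $y$ for the matrix
$$B:=\sigma I+P-be^1(e^1)^T$$
of order $m$. At the point $\sigma-d$, the secular function of $B$ is $F(d)=b-\psi(d)$, and its vector $q$ is $a_d$. The smallest eigenvalue of $B$ is $\lambda_1$, and its trailing block has no eigenvalue below $\sigma$.

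By (5), the skew-symmetric part of $V+JV$ consists of vectors $\hat y-J\hat y$ with
$$y\in U_0+\operatorname{span}\{a_{\sigma-\nu_1},\dots,a_{\sigma-\nu_k}\}.$$
Since $\nu_{k+1}<\sigma$, the shift $\nu_{k+1}$ is at least the smallest Ritz value of $B$ on this space. On $U_0$, the smallest Ritz value of $B$ is at least $\sigma+\eta$ by Lemma 9.

For $\varepsilon=10^{-6}$ and large $n$, Lemma 8 gives $|F'(d)|\ge h\psi(\delta)/(20d)\ge1/(nd)$ on $[\delta,\Delta]$. On the same interval $10^{-6}\le F\le b$. So Lemma 7 applies to $B$ and $U_0$ with $Q=n$. The right-hand side of (11) is at least $c\sqrt{n/\ln n}$.

For the model algorithm take $\sigma-\delta$ as the second shift. It is admissible because $R(q(0))\ge\theta(U)>\sigma$. The same proofs apply, since omitting $q(\mu)$ cannot lower the smallest Ritz value.

Finally, let $h_0<h\le1$. For large $n$ this does not occur in (ii). For (i), use the matrix constructed for the accuracy $\varepsilon'>\varepsilon$ with $\ln(n/\varepsilon')=h_0^2n$. We have $\varepsilon'\le10^{-6}$ for large $n$. This matrix requires at least $cn$ steps, and $\Phi(n,\Lambda)\le n/\ln2$. ∎

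## 7 Concluding remarks

For large even $n$ and $n\mathrm e^{-n}\le\varepsilon\le10^{-6}$, Theorems 5 and 10 determine the worst case of the program in [8] up to a constant factor. At its own tolerance $10^{-6}$ the order is $\sqrt{n/\ln n}$, although the condition number and the relative gap in the examples are bounded independently of $n$. A step costs at least of the order of $n$ operations. So no choice of Toeplitz solver gives the unmodified program a nearly linear worst case cost.

The lower bound concerns these methods, and not the eigenvalue problem itself. By (6), bisection alone needs $O(\Lambda)$ steps. Running it alongside the monotone phase removes the slow case, at no more than twice the number of steps. Theorem 10 shows that a better choice of subspace within $V+JV$ cannot replace such a safeguard.

The lower bound is asymptotic, and its constants have not been optimized. It assumes exact arithmetic, and the examples are tuned so that one shift falls within $2\delta$ of $\omega$. It therefore does not conflict with the good results reported in [8] for random matrices. The construction uses the evenness of $n$, and we have not proved the lower bound for odd $n$.
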